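# Parallelizing Bandits with Adversarial Contexts at the Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

What does it cost to wait for feedback when an adversary decides which options are on offer? For linear contextual bandits in dimension $d$, with $T$ rounds split into $M$ batches, Han et al. (2020) proved a regret bound of $\widetilde O(\sqrt{dT}+dT/M)$, and a lower bound whose second term is smaller by a factor of $\sqrt d$. We close this gap. The minimax regret is $\widetilde\Theta\big(\sqrt{dT}+(T/M)\sqrt{\min\{d,M\}}\big)$, so $\widetilde\Theta(\sqrt T)$ batches are necessary and sufficient to match sequential play. More generally, for every kernel we determine the additive price of a delay of $B$ rounds up to a universal constant. It is $B$ times the Euclidean norm of the first $T/B$ standard deviations encountered by noise-free uncertainty sampling. Our algorithms build on GP-BUCB. They keep its up-to-date variance, and replace its stale mean by a forecast of the mean that a sequential learner would have had.

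## 1. Introduction

A clinical trial or a recommender system must act on each arriving individual, although outcomes are collected only periodically. The learner does not choose who arrives. A whole batch may consist of cases unlike any seen before, and the learner may repeat one error throughout it.

Han et al. (2020) studied this problem for linear payoffs, with $K$ options per round and $M$ batches scheduled in advance. For $T\ge d^2$ they placed the minimax regret between

$$c\Big(\sqrt{dT}+\min\Big\{\frac{T\sqrt d}{M},\frac{T}{\sqrt M}\Big\}\Big)\quad\text{and}\quad \mathrm{polylog}(T)\sqrt{\log K}\Big(\sqrt{dT}+\frac{dT}{M}\Big).\tag{1}$$

The number of batches needed to match sequential play was thus left between $\sqrt T$ and $\sqrt{dT}$. The revised version of their paper still reports this gap, and asks whether the dependence on $K$ can be improved.

We show that the lower bound is the right one. Our batching term matches it up to a constant, with no logarithms and no dependence on $K$. We prove this as a case of a general result for kernels, which covers delays as well as batches.

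The starting point is the idea behind GP-BUCB (Desautels et al., 2012): a Gaussian process (GP) variance can be updated before the outcomes arrive. A delayed learner therefore knows the widths of the sequential confidence intervals, and lacks only their centers. We treat guessing the centers as an online regression problem with one example per batch, and solve that problem optimally.

**Related Work** For a fixed decision set, Desautels et al. (2012) make the cost of batching additive through an initial phase of uncertainty sampling. Elimination methods reduce that cost to about $B$ (Vakili et al., 2023; Schlisselberg et al., 2026). These methods need the freedom to query any decision at any time. Dudik et al. (2011) obtain an additive cost for i.i.d. contexts.

For arbitrary contexts, the best additive terms we know of are $\widetilde O(dB)$ for batches (Han et al., 2020; Chan et al., 2021) and $\widetilde O(d^{3/2}\,\mathbb E\tau)$ for random delays $\tau$ (Howson et al., 2023). Far fewer updates suffice if the learner can demand feedback in response to the contexts (Abbasi-Yadkori et al., 2011; Ruan et al., 2021), which our learner cannot do.

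Our regression bound draws on approximation theory. DeVore et al. (2013) compare products of Gram–Schmidt distances with approximation widths. Wenzel et al. (2023) combine such bounds with Bessel's inequality to analyze greedy interpolation, and Zhdanov & Kalnishkan (2013) give the corresponding identity for ridge regression. Long (2000) determined the noise-free absolute prediction error for a one-dimensional Sobolev class. We need a bound for arbitrary kernels that loses no logarithm and tolerates labels of unequal accuracy.

## 2. Problem Statement and Background

We identify decisions with their features. They form a compact subset $D\ne\{0\}$ of the unit ball of a separable Hilbert space $\mathcal H$, and $D$ contains the null decision $0$. The unknown payoff is $f(x)=\langle f,x\rangle$, with $\|f\|\le1$. In the *linear* case, $D$ is the unit ball of $\mathbb R^d$. For a continuous kernel $k\le 1$ on a compact domain, $D$ consists of $0$ and the functions $k(z,\cdot)$.

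In round $t$ the learner sees a context. This is a nonempty compact *menu* $D_t\subseteq D$, together with continuous known costs $c_t:D_t\to[-1,1]$. The model of Han et al. has $c_t=0$. The learner picks $x_t\in D_t$, which produces $y_t=f(x_t)+\zeta_t$. The regret is $R_T=\sum_{t\le T}r_t$, where

$$r_t=\max_{x\in D_t}\,[f(x)-c_t(x)]-[f(x_t)-c_t(x_t)]\le4 .$$

We consider two kinds of adversary.

- **(A) Adaptive.** Contexts may depend on the whole past, including outcomes the learner has not yet seen. The noise $\zeta_t$ is 1-sub-Gaussian given the past, the context and $x_t$.
- **(O) Oblivious.** Contexts are fixed in advance, with $|D_t|\le K$. We have $\zeta_t=\zeta_t(x_t)$, where the families $(\zeta_t(x))_{x\in D_t}$ are independent across rounds and have 1-sub-Gaussian entries.

A rate of $\sqrt{dT}$ with only logarithmic dependence on $K$, as in (1), is impossible under (A) even without delay (Jin, 2026). We therefore read (1) under (O).

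**The Problem: Delay with Changing Menus** As in Desautels et al., round $t$ may use only $y_1,\dots,y_{\mathrm{fb}[t]}$, where $t-B\le\mathrm{fb}[t]\le t-1$ for a known $B\le T$. This covers batches of size $B$ and a constant delay of $B$. We cut the horizon into $n=\lceil T/B\rceil$ consecutive *blocks* of $B$ rounds, the last possibly shorter. All outcomes of block $m-2$ are known when block $m$ begins.

**GP Confidence Intervals** Let $\mathbf G$ be the Gram matrix of $x_1,\dots,x_t$, and let $\mathbf k$ be the row vector $(\langle x,x_s\rangle)_{s\le t}$. The GP posterior with unit noise variance is

$$\mu_t(x)=\mathbf k[\mathbf G+I]^{-1}y_{1:t},\qquad \sigma_t^2(x)=\|x\|^2-\mathbf k[\mathbf G+I]^{-1}\mathbf k^\top .$$

Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\mathbf G)$ over sequences of $T$ decisions. Every sequence of at most $T$ decisions satisfies (Srinivas et al., 2010)

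$$\sum_t\sigma_{t-1}^2(x_t)\le3\gamma_T .\tag{2}$$

Fix $\delta\in(0,1)$. Set $\alpha^{1/2}=1+\sqrt{2\gamma_T+2\log(1/\delta)}$ and $w_t(x)=\alpha^{1/2}\sigma_{t-1}(x)$. Under (A), with probability at least $1-\delta$ (Abbasi-Yadkori et al., 2011; Abbasi-Yadkori, 2012),

$$|\mu_{t-1}(x)-f(x)|\le w_t(x)\qquad\text{for all }t\le T,\ x\in D.\tag{3}$$

These facts give sequential GP-UCB its regret bound $R_T^{\rm seq}=2\sqrt{3\alpha T\gamma_T}$.

**The GP-BUCB Approach** Since $\sigma_{t-1}$ does not involve the outcomes, GP-BUCB pairs it with the stale mean $\mu_{\mathrm{fb}[t]}$. It widens the intervals by a factor exponential in the information carried by pending observations. Initialization by uncertainty sampling keeps that information bounded.

Changing menus rule out the initialization, but uncertainty sampling still determines the answer. Run it without noise, as a calculation on $D$: let $z_j\in D$ be a point farthest from $\mathrm{span}(z_1,\dots,z_{j-1})$, and let $p_j$ be its distance from that span. Then $1\ge p_1\ge p_2\ge\cdots$. Define

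$$\kappa_n=\Big(\sum_{j\le n}p_j^2\Big)^{1/2}.\tag{4}$$

In the linear case, $\kappa_n=\sqrt{\min\{n,d\}}$.

## 3. The GP-FUCB Algorithm

Earlier analyses charge regret of order $B$ to every batch that carries substantial information. In the linear case there can be $d$ such batches, one for each new direction. However, a function of norm one cannot be large in all those directions. To exploit this, we track the actual error of the centers.

A *forecaster* is a list of triples $(u_i,v_i,\rho_i)$, each consisting of a point, a label and a noise variance $\rho_i>0$. Its forecast is the GP mean

$$g(x)=\mathbf k[\mathbf G+\mathrm{diag}(\rho)]^{-1}v,\tag{5}$$

where $\mathbf k$ and $\mathbf G$ now refer to the points $u_i$. An empty list forecasts zero.

The Forecast-UCB algorithm, GP-FUCB, uses a forecast in place of $\mu_{t-1}$. Once a block's outcomes have arrived, it reconstructs the sequential means for that block and finds where the forecast missed them by most, after an allowance for their uncertainty. That single point becomes a training example, whether or not it was played. Two lists take turns, a device due to Weinberger & Ordentlich (2002).

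> **Algorithm 1: GP-FUCB**
>
> **Input:** $B$, $\alpha$, $\kappa_n$. Start with empty lists $\mathcal L_0,\mathcal L_1$.
>
> **For** each block $m=1,\dots,n$:
>
> 1. If $m\ge3$, *audit* block $m-2$. Find a round $t$ in it and a point $u\in D_t$ attaining
> $$\xi_{m-2}=\max_{t,u}\big[\,|g_{m-2}(u)-\mu_{t-1}(u)|-9w_t(u)\big].$$
> If $\xi_{m-2}>0$, append $(u,\ \mu_{t-1}(u),\ \kappa_nw_t(u))$ to $\mathcal L_{m\bmod2}$.
> 2. Let $g_m$ be the forecast (5) of $\mathcal L_{m\bmod 2}$.
> 3. In each round $t$ of block $m$, choose
> $$x_t\in\operatorname*{argmax}_{x\in D_t}\,[g_m(x)-c_t(x)+10w_t(x)],$$
> and compute $\sigma_t$.

Each label receives a variance proportional to its error bar, rather than to the square of it. This balances the two factors in the proof of Lemma 2.

**Computation** For finite menus, the audits evaluate $\mu_{t-1}$ once on each $D_t$, as sequential GP-UCB does. The only additional models are two GPs with at most $n$ points between them.

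## 4. Regret Bounds

The analysis has three steps. We bound the forecaster's total predictive variance, turn this into a bound on its total error, and charge each audited error to one block. Proofs are in the appendix.

**Forecasting the Missing Mean** Consider a list of $N$ entries with points in $D$. Let $\Delta_i$ be $v_i$ minus the forecast at $u_i$ from the first $i-1$ entries. Let $s_i^2$ be the GP predictive variance of $v_i$ given those entries, including $\rho_i$.

**Lemma 1.** *Every list satisfies $\sum_i s_i^2\le(3e)^2\big(\kappa_N^2+\sum_i\rho_i\big)$.*

Thus no sequence of points accumulates much more variance than uncertainty sampling does, apart from the noise itself.

**Lemma 2.** *Let $\kappa\ge\kappa_N$. If $|v_i-f(u_i)|\le\epsilon_i$ and $\rho_i=\kappa\epsilon_i>0$ for every $i$, then*

$$\sum_i|\Delta_i|\le9\Big(\kappa+\sum_i\epsilon_i\Big).$$

The lemma is deterministic, so it applies however the audits select their points. The exploration bonus absorbs the terms $9\epsilon_i$, and only $9\kappa$ is left over.

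**Theorem 1.** *Under (A), with probability at least $1-\delta$, GP-FUCB satisfies*

$$R_T\le10R_T^{\rm seq}+36B\kappa_n .$$

The additive term does not involve $\gamma_T$, $\delta$ or the size of the menus. It cannot be improved for any kernel, even against a much weaker adversary.

**Theorem 2.** *Fix any $D$ and any algorithm, with batches of size $B$ or a constant delay of $B$. There is a noise-free instance of (O) with $K=2$ on which*

$$\mathbb ER_T\ge B\kappa_n/3 .$$

*For any schedule of $M\le T$ batches fixed in advance, there is such an instance with $\mathbb ER_T\ge T\kappa_M/(6M)$. In the linear case these instances have zero costs.*

**Better Bounds Through Layering** Under (O), the sequential term can be reduced from order $\gamma_T\sqrt T$ to $\widetilde O(\sqrt{T\gamma_T})$ by sorting rounds into levels of accuracy (Auer, 2002; Chu et al., 2011; Valko et al., 2013). We give each level its own forecasters. These need a bound on the number of errors at a single scale. Put

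$$\theta_r=\frac{p_{\lceil r/2\rceil}}{\sqrt{\lceil r/2\rceil}},\qquad \eta_N=9\Big(\frac1N\sum_{r\le N}\sqrt{\theta_r}\Big)^2,\qquad N(\epsilon)=\min\{N\ge1:\eta_N\le\epsilon\}.$$

The minimum exists because $\theta_r\to0$.

**Lemma 3.** *Suppose every entry of a list has $\rho_i=N(\epsilon)\epsilon^2$, $|v_i-f(u_i)|\le\epsilon$ and $|\Delta_i|>2\epsilon$. Then the list has fewer than $N(\epsilon)$ entries.*

Let $L=\lceil\log_2(2T)\rceil$, $\epsilon_\ell=2^{-\ell}$ and $\beta^{1/2}=1+\sqrt{2\log(2KTL/\delta)}$. Each level $\ell\le L$ keeps a set of rounds $\Psi_\ell$ and two lists, all initially empty. Write $\mu^\ell_{t-1}$ and $\sigma^\ell_{t-1}$ for the posterior based on the rounds of $\Psi_\ell$ before $t$, including pending ones. Ties are broken by a fixed order on each menu.

> **Algorithm 2: Layered GP-FUCB**
>
> **For** each block $m=1,\dots,n$:
>
> 1. If $m\ge3$, audit block $m-2$ at each level $\ell$. Say that level $\ell$ *erred* in a round $t$ of that block if it screened in that round and some $u\in A_{t,\ell}$ has $|g^\ell_{m-2}(u)-\mu^\ell_{t-1}(u)|>2\epsilon_\ell$. If it erred, take the first such pair $(t,u)$ and append $(u,\ \mu^\ell_{t-1}(u),\ N(\epsilon_\ell)\epsilon_\ell^2)$ to $\mathcal L^\ell_{m\bmod2}$.
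> 2. Let $g_m^\ell$ be the forecast of $\mathcal L^\ell_{m\bmod2}$.
> 3. In each round $t$ of block $m$, set $A_{t,1}=D_t$. For $\ell=1,\dots,L$:
>    - If some $x\in A_{t,\ell}$ has $\beta^{1/2}\sigma^\ell_{t-1}(x)>\epsilon_\ell$, play it, add $t$ to $\Psi_\ell$, and end the round.
>    - Otherwise *screen*: let $A_{t,\ell+1}$ consist of the points of $A_{t,\ell}$ at which $g_m^\ell-c_t$ is within $6\epsilon_\ell$ of its maximum over $A_{t,\ell}$.
>
>    If every level screens, play a point of $A_{t,L+1}$.

Define $\bar\kappa_n=\sum_{j\le n}p_j/\sqrt j$. By Cauchy–Schwarz, $\bar\kappa_n\le\kappa_n\sqrt{1+\log n}$. In the linear case, $\bar\kappa_n\le2\kappa_n$.

**Theorem 3.** *Under (O), with probability at least $1-\delta$, Layered GP-FUCB satisfies*

$$R_T\le120\sqrt{\beta T\gamma_T}+7000\,B\bar\kappa_n+6 .$$

We have not optimized the constants. Table 1 evaluates the additive terms. On $[0,1]^d$, the RBF kernel has $p_j\le Ce^{-cj^{1/d}}$ and the Matérn kernel has $p_j=\Theta(j^{-\nu/d})$ (Santin & Haasdonk, 2017; Wenzel et al., 2021).

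*Table 1. Order of the price per unit of delay, for $n\ge2$. Outside the first row, constants depend on the kernel.*

| Kernel | $\kappa_n$ (Theorems 1 and 2) | $\bar\kappa_n$ (Theorem 3) |
|---|---|---|
| Linear | $\sqrt{\min\{n,d\}}$ | $\sqrt{\min\{n,d\}}$ |
| RBF, or Matérn with $\nu>d/2$ | $1$ | $1$ |
| Matérn with $\nu=d/2$ | $\sqrt{\log n}$ | $\log n$ |
| Matérn with $\nu<d/2$ | $n^{1/2-\nu/d}$ | $n^{1/2-\nu/d}$ |

## 5. Applications

**Batched Linear Contextual Bandits** Given $M\le T$ batches, take $B=\lceil T/M\rceil\le2T/M$, so that $n\le M$. In the linear case $\gamma_T\le\frac d2\log(1+T/d)$. Theorem 3 with $\delta=1/(2T)$ gives the following.

**Corollary 1.** *In the linear case under (O), Layered GP-FUCB uses at most $M$ batches and has*

$$\mathbb ER_T=O\Big(\sqrt{dT\log(1+T/d)\log(2KT)}+\min\Big\{\frac{T\sqrt d}{M},\frac{T}{\sqrt M}\Big\}\Big).$$

This matches the lower bound in (1), up to logarithms in the first term and a constant in the second. For $T\ge d^2$ and $2\le K\le\mathrm{poly}(T)$, regret $\widetilde O(\sqrt{dT})$ is therefore attainable exactly when $M=\widetilde\Omega(\sqrt T)$. For adaptive or infinite menus, Theorem 1 gives $\widetilde O(d\sqrt T)+36\sqrt d\,B$, in place of the $\widetilde O(d\sqrt T+dB)$ of Chan et al. (2021).

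**Matérn Kernels** Here $\gamma_T=\widetilde O(T^{d/(2\nu+d)})$; a short derivation follows (6) in the appendix. Sequential play has minimax regret $\Omega(T^{(\nu+d)/(2\nu+d)})$ on $[0,1]^d$ (Scarlett et al., 2017). Functions of norm at most one are uniformly Hölder, so this lower bound persists when every menu is a fine enough grid of polynomial size. When $K$ is a sufficiently large power of $T$, Theorems 2 and 3 thus show that the minimax regret with $M$ batches under (O) is

$$\widetilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+T\,M^{-\min\{1,\ 1/2+\nu/d\}}\Big).$$

Up to logarithms, matching sequential play takes $T^{\nu/(2\nu+d)}$ batches if $\nu\ge d/2$, and $T^{2\nu d/(2\nu+d)^2}$ batches otherwise.

**Random Delays** Assume (A) with zero costs. Let $y_t$ arrive at the end of round $t+\tau_t$, where the integer delays $\tau_t\ge0$ are i.i.d., each independent of the past and of $(x_t,\zeta_t)$. Take $B=\lfloor2\mathbb E\tau\rfloor+1$, which we assume is at most $T$. By Markov's inequality, $\pi=\Pr\{\tau<B\}\ge\frac12$.

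Following Vernade et al. (2020), replace $y_t$ by $y'_t=\frac12y_tJ_t$, where $J_t=\mathbb 1\{\tau_t<B\}$. This value is known before round $t+B$, and its conditional mean is $\frac\pi2f(x_t)$. Its noise, $\frac12[J_t\zeta_t+(J_t-\pi)f(x_t)]$, is 1-sub-Gaussian, by conditioning on $J_t$ and applying Hoeffding's lemma. Theorem 1, applied to $\frac\pi2f$, gives $R_T\le40R_T^{\rm seq}+144B\kappa_n$ with probability at least $1-\delta$.

In the linear case this is $\widetilde O(d\sqrt T)+O(\sqrt d\,\mathbb E\tau)$. The delay term is smaller than that of Howson et al. (2023) by a factor of $d$, though their method does not need to know $\mathbb E\tau$.

## 6. Conclusions

With adversarial contexts, the additive price of a delay of $B$ rounds is $\Theta(B\kappa_{\lceil T/B\rceil})$. It is attained by combining the variance update of GP-BUCB with a forecast of the sequential mean. In the linear case this closes the gap of Han et al.

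Three limits remain. The layered algorithm can lose a factor of $\sqrt{\log n}$ in the additive term, as it does for the Matérn kernel with $\nu=d/2$. For nonlinear kernels, our lower bound uses known costs. For adaptive menus, our sequential term is that of GP-UCB, which is not optimal when the menus are small.

## Appendix: Proofs

**Tools.** Suppose $j$ vectors each lie within squared distance $q$ of a subspace of dimension at most $h$. By the Eckart–Young theorem, the eigenvalues $\lambda_1\ge\dots\ge\lambda_j$ of their Gram matrix satisfy

$$\sum_{r>h}\lambda_r\le jq,\qquad\text{and hence}\qquad\lambda_r\le\frac{jq}{r-h}\quad\text{for }r>h.\tag{6}$$

Taking the subspace $\mathrm{span}(z_1,\dots,z_h)$ gives $2\gamma_T\le h\log(1+T)+Tp_{h+1}^2$. The choice $h=\lceil T^{d/(2\nu+d)}\rceil$ yields the Matérn bound used in Section 5.

We also use the inequalities of Carleman and Hardy (Hardy et al., 1952). For $a_r\ge0$,

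$$\sum_{j\le N}\Big(\prod_{r\le j}a_r\Big)^{1/j}\le e\sum_{r\le N}a_r,\qquad \sum_{j\le N}\Big(\frac1j\sum_{r\le j}\sqrt{a_r}\Big)^2\le4\sum_{r\le N}a_r .$$

Given a list of length $N$, let $\mathbf e_i$ be the standard basis of $\mathbb R^N$, and define in $\mathcal H\oplus\mathbb R^N$

$$\tilde u_i=(u_i,\sqrt{\rho_i}\,\mathbf e_i),\qquad \tilde f=\Big(f,\ \sum_i\frac{v_i-f(u_i)}{\sqrt{\rho_i}}\,\mathbf e_i\Big).$$

The $\tilde u_i$ have Gram matrix $\mathbf G+\mathrm{diag}(\rho)$, and $\langle\tilde f,\tilde u_i\rangle=v_i$. Let $P_i$ be the orthogonal projection onto $\mathrm{span}(\tilde u_1,\dots,\tilde u_{i-1})$. By the normal equations, the forecast at $u_i$ from the first $i-1$ entries is $\langle\tilde f,P_i\tilde u_i\rangle$, and $s_i=\|\tilde u_i-P_i\tilde u_i\|>0$. So the numbers $\Delta_i/s_i$ are the coefficients of $\tilde f$ along an orthonormal system. Bessel's inequality gives

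$$\sum_i\frac{\Delta_i^2}{s_i^2}\le1+\sum_i\frac{(v_i-f(u_i))^2}{\rho_i}.\tag{7}$$

**Proof of Lemma 1.** Write $\rho_{(i)}$ and $s_{(i)}$ for the $i$-th largest values, and let $q_i=p_i^2+\rho_{(i)}$. Consider the span of $z_1,\dots,z_{i-1}$ and of the basis vectors $\mathbf e_l$ belonging to the $i-1$ largest $\rho_l$. It has dimension at most $2(i-1)$, and every $\tilde u_l$ lies within squared distance $q_i$ of it.

Fix $j\le N$. Let $S$ index the $j$ largest $s_l$, and let $\lambda_1\ge\dots\ge\lambda_j$ be the eigenvalues of the Gram matrix of $(\tilde u_l)_{l\in S}$. For $i=\lceil r/3\rceil$ we have $r-2(i-1)\ge i\ge r/3$. Hence (6) gives $\lambda_r\le(3j/r)\,q_{\lceil r/3\rceil}$.

The determinant of this Gram matrix is the product, over $l\in S$, of the squared distance from $\tilde u_l$ to the span of its predecessors in $S$. Each such distance is at least $s_l\ge s_{(j)}$. Using $j!\ge(j/e)^j$,

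$$s_{(j)}^2\le\Big(\prod_{r\le j}\lambda_r\Big)^{1/j}\le3e\Big(\prod_{r\le j}q_{\lceil r/3\rceil}\Big)^{1/j}.$$

Summing over $j$ and applying Carleman's inequality,

$$\sum_js_j^2\le3e^2\sum_{r\le N}q_{\lceil r/3\rceil}\le9e^2\sum_{i\le N}q_i=(3e)^2\Big(\kappa_N^2+\sum_i\rho_i\Big).\qquad\square$$

**Proof of Lemma 2.** Let $E=\sum_i\epsilon_i$. The right side of (7) is at most $1+E/\kappa$, and $\sum_i\rho_i=\kappa E$. By Cauchy–Schwarz and Lemma 1,

$$\sum_i|\Delta_i|\le3e\sqrt{(1+E/\kappa)(\kappa^2+\kappa E)}=3e(\kappa+E)\le9(\kappa+E).\qquad\square$$

**Proof of Theorem 1.** Assume (3). For the analysis, also audit the last two blocks after play has ended. Write $\xi_m^+=\max\{\xi_m,0\}$.

We first check that Lemma 2 applies to each list with $\kappa=\kappa_n$. The list has at most $n$ entries. By (3), an entry from the pair $(t,u)$ has label error at most $\epsilon_i:=w_t(u)$, and its variance is $\kappa_n\epsilon_i$. Moreover $\epsilon_i>0$: if $w_t(u)=0$ then $u=0$, where the audited quantity is zero.

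The forecast used in the block that produced entry $i$ was built from exactly the entries $1,\dots,i-1$ of that list. That block therefore has $\xi_m=|\Delta_i|-9\epsilon_i$, while blocks producing no entry have $\xi_m^+=0$. Applying Lemma 2 to both lists gives

$$\sum_m\xi_m^+\le18\kappa_n .$$

Let $t$ lie in block $m$. By (3) and the definition of $\xi_m$, we have $|g_m-f|\le10w_t+\xi_m^+$ on $D_t$. For an optimal $x^*\in D_t$, the selection rule then gives

$$\begin{aligned}f(x^*)-c_t(x^*)&\le g_m(x^*)-c_t(x^*)+10w_t(x^*)+\xi_m^+\\&\le g_m(x_t)-c_t(x_t)+10w_t(x_t)+\xi_m^+\\&\le f(x_t)-c_t(x_t)+20w_t(x_t)+2\xi_m^+ .\end{aligned}$$

By (2) and Cauchy–Schwarz, $\sum_tw_t(x_t)\le R_T^{\rm seq}/2$. Summing over rounds yields $R_T\le10R_T^{\rm seq}+2B\cdot18\kappa_n$. $\square$

**Proof of Theorem 2.** We extend the orthogonal-context construction of Han et al. Suppose there are disjoint intervals $I_1<\dots<I_N$ of $b$ rounds each, such that $\mathrm{fb}[t]<\min I_j$ for all $t\in I_j$. We show that some instance has $\mathbb ER_T\ge b\kappa_N/2$.

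Discard the indices with $p_j=0$, and let $\phi_j$ be the Gram–Schmidt orthonormalization of the $z_j$. Draw independent uniform signs $\omega_j$ and put

$$f=\kappa_N^{-1}\sum_{j\le N}\omega_jp_j\phi_j .$$

Then $\|f\|=1$ and $f(z_j)=h_j+\omega_jp_j^2/\kappa_N$. Here $h_j=\langle f,z_j-p_j\phi_j\rangle$ lies in $[-1,1]$ and depends only on $\omega_1,\dots,\omega_{j-1}$.

During $I_j$, offer $0$ at cost zero and $z_j$ at cost $h_j$. In all other rounds, offer only $0$ at cost zero. Everything the learner sees while acting in $I_j$ is independent of $\omega_j$. Each round of $I_j$ therefore has expected regret $p_j^2/(2\kappa_N)$. The total is $b\kappa_N/2$, and some fixed choice of signs attains at least this value. In the linear case the $z_j$ are orthogonal, so $h_j=0$.

For batches of size $B$ or a delay of $B$, take $b=B$ and $N=\lfloor T/B\rfloor\ge n/2$. Since the $p_j$ are nonincreasing, $\kappa_N\ge\kappa_n/\sqrt2$, which gives the first claim.

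For a schedule of $M$ batches, take $b=\lfloor(T/M+1)/2\rfloor\ge T/(3M)$. Cutting each batch into intervals of length $b$ wastes at most $b-1$ rounds per batch. This leaves at least $(T-M(b-1))/b\ge M$ intervals, which gives the second claim. $\square$

**Proof of Lemma 3.** Suppose the list has at least $N=N(\epsilon)$ entries, and keep the first $N$. Write $\rho=N\epsilon^2$. By (7), $\sum_i\Delta_i^2/s_i^2\le2$. Also $\prod_is_i^2=\det(\mathbf G+\rho I)$. The inequality of arithmetic and geometric means gives

$$(4\epsilon^2)^N<\prod_i\Delta_i^2\le(2/N)^N\det(\mathbf G+\rho I)=(2\epsilon^2)^N\det(I+\mathbf G/\rho).$$

Apply (6) to the points $u_i$ and the span of $z_1,\dots,z_{\lceil r/2\rceil-1}$. It shows that the $r$-th eigenvalue of $\mathbf G$ is at most $N\theta_r^2$. Since $\log(1+a)\le2\log(1+\sqrt a)\le2a^{1/4}$ for $a\ge0$,

$$N\log2<\sum_{r\le N}\log(1+\theta_r^2/\epsilon^2)\le2\epsilon^{-1/2}\sum_{r\le N}\sqrt{\theta_r}.$$

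As $(2/\log2)^2<9$, this implies $\epsilon<\eta_N$, contradicting the definition of $N(\epsilon)$. $\square$

**Proof of Theorem 3.** Again include audits of the last two blocks.

*Confidence intervals.* Set $A_{t,\ell}=\emptyset$ if round $t$ does not reach level $\ell$. The whole run can be generated one level at a time:

- The sets $A_{t,1}=D_t$ are fixed.
- The sets $(A_{t,\ell})_{t\le T}$ determine $\Psi_\ell$ and the decisions made in it, because variances do not involve outcomes.
- Revealing the noise of the rounds in $\Psi_\ell$ then determines the means, audits and forecasts of level $\ell$, and hence $(A_{t,\ell+1})_{t\le T}$.

The sets $\Psi_\ell$ are disjoint. So, conditionally on everything revealed at earlier levels, level $\ell$ has a fixed design and independent 1-sub-Gaussian noise.

Let $V=I+\sum_sx_s\otimes x_s$, with the sum over $s\in\Psi_\ell$, $s<t$. Then $\sigma^\ell_{t-1}(x)^2=\langle x,V^{-1}x\rangle$ and

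$$\mu^\ell_{t-1}(x)-f(x)=-\langle x,V^{-1}f\rangle+\sum_s\langle x,V^{-1}x_s\rangle\zeta_s .$$

The first term is at most $\sigma^\ell_{t-1}(x)$ in absolute value. The squared coefficients of the noise sum to at most $\sigma^\ell_{t-1}(x)^2$. A sub-Gaussian tail bound and a union bound show that, with probability at least $1-\delta$,

$$|\mu^\ell_{t-1}(x)-f(x)|\le\beta^{1/2}\sigma^\ell_{t-1}(x)\qquad\text{for all }t\le T,\ \ell\le L,\ x\in D_t.$$

Assume this event. Whenever level $\ell$ screens, we then have $|\mu^\ell_{t-1}-f|\le\epsilon_\ell$ on $A_{t,\ell}$.

*One round.* Suppose round $t$ reaches level $\ell\le L+1$ and no earlier level errs in it. We claim that $A_{t,\ell}$ contains an optimal decision, and that all its points have regret at most $24\epsilon_\ell$. This holds for $\ell=1$, since regret is at most $4$. If level $\ell$ screens without erring, then $|g_m^\ell-f|\le3\epsilon_\ell$ on $A_{t,\ell}$. The optimal decision therefore survives, and every survivor has regret at most $12\epsilon_\ell=24\epsilon_{\ell+1}$. The claim follows by induction.

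Let $\ell(t)\le L+1$ be the level at which the round ends. Apply the claim at the first level that errs, or at $\ell(t)$ if none does. Since the sets $A_{t,\ell}$ are nested,

$$r_t\le24\epsilon_{\ell(t)}+24\sum_{\ell\le L}\epsilon_\ell\,\mathbb 1\{\text{level }\ell\text{ errs in round }t\}.\tag{8}$$

*The first term of (8).* Applying (2) within $\Psi_\ell$ gives $|\Psi_\ell|\epsilon_\ell^2\le Q:=3\beta\gamma_T$. Split the levels according to whether $\epsilon_\ell\ge a:=\sqrt{2Q/T}$. Then

$$\sum_{\ell\le L}\epsilon_\ell|\Psi_\ell|\le2Q/a+aT\le5\sqrt{\beta T\gamma_T}.$$

Rounds with $\ell(t)=L+1$ contribute at most $24T\epsilon_{L+1}\le6$. The first term thus sums to at most $120\sqrt{\beta T\gamma_T}+6$.

*The second term of (8).* Every block in which level $\ell$ errs adds one entry to one of that level's two lists. Each list satisfies the hypotheses of Lemma 3 with $\epsilon=\epsilon_\ell$. Its length is therefore at most

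$$\min\{n,N(\epsilon_\ell)-1\}\le\#\{N\le n:\eta_N>\epsilon_\ell\}.$$

By a geometric sum and Hardy's inequality,

$$\sum_\ell\epsilon_\ell\,\#\{N\le n:\eta_N>\epsilon_\ell\}\le2\sum_{N\le n}\eta_N\le72\sum_{r\le n}\theta_r\le144\,\bar\kappa_n .$$

With two lists per level and at most $B$ rounds per block, the second term sums to at most $24\cdot2\cdot144\,B\bar\kappa_n\le7000\,B\bar\kappa_n$. $\square$
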